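\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\ba}{\vect{\alpha}}
\newcommand{\bn}{\vect{\nu}}
\newcommand{\be}{\vect{e}}
\newcommand{\bs}{\vect{s}}
\newcommand{\bt}{\vect{t}}
\newcommand{\bu}{\vect{u}}
\newcommand{\bv}{\vect{v}}
\newcommand{\bw}{\vect{w}}
\newcommand{\bx}{\vect{x}}
\newcommand{\bX}{\vect{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
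\newcommand{\dd}{\,\mathrm{d}}

\title{Limits of multivariate matrix Mittag--Leffler distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a necessary and sufficient condition on a set of indices and powers under which power-transformed multivariate matrix Mittag--Leffler distributions are dense on the positive orthant. It rules out every fixed choice with an index below one. We then show that, for any fixed indices in $(0,1)$, the same matrix formula does give a dense class once the initial vector may have negative entries. Any prescribed non-negative linear combinations of components with equal index can be kept matrix Mittag--Leffler in the original sense, precisely when they are stable mixtures under the target law. This determines the closure of the wide-sense class, which is defined through its projections. For absolutely continuous targets the approximations hold in total variation. For a common index and targets with positive components, we also determine when the wide-sense class reproduces the tails of all projections with uniformly small relative error. The targets may be tail-dependent.
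\end{abstract}
\maketitle

\section{Introduction}

A model for several heavy-tailed risks should be flexible, should have an explicit density, and should give tractable laws for weighted sums of its components. For light tails, a standard framework is the class MPH$^*$ of \citet{Kul}, whose non-negative linear combinations are phase-type. \citet{ABB} built a heavy-tailed counterpart, the GMML class, on the univariate matrix Mittag--Leffler (MML) distributions of \citet{ABBa}. A GMML vector has an index $\alpha_i\in(0,1]$ in each coordinate, and its components may afterwards be raised to powers $1/\nu_i$. Their Theorem 7 states that the resulting laws are weakly dense on $\R^n_+$ in three situations: when $\ba$ is free and no powers are taken, when $\ba$ is fixed and $\bn$ is free, and when only the tail indices $\alpha_i\nu_i$ are fixed.

In each situation the proof makes the heavy-tailed factor of the model degenerate, either through $\alpha_i\to1$ or through $\nu_i\to\infty$. The first route leads back to phase-type laws, and the second gives up the closure under linear combinations. Moreover, GMML vectors with indices below one are tail-independent. The class MPH$^*_\alpha$ of \citet{ABBb} allows tail dependence, but its denseness theorem uses the same two limits. For Erlang mixtures, which correspond to $\alpha_i=1$, denseness in total variation is available, see \citet{Ngu}. It remains to understand what can be approximated when the indices stay fixed and no power is taken. The question applies in particular to the \emph{wide-sense} class of \citet[Def.~2]{ABB}, which is defined only by the laws of its projections.

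The purpose of this paper is to answer that question. We first replace the three sufficient conditions by one that is also necessary: the numbers $(1-\alpha_i)/(\alpha_i\nu_i)$ must be allowed to become simultaneously small (Theorem \ref{th:crit}). Our main result, Theorem \ref{th:main}, then dispenses with both limits. For any fixed $\ba\in(0,1)^n$, the explicit feed-forward densities of \citet{ABB} are dense if their initial vector may have negative entries. If all indices equal $\alpha$, we may require in addition that every non-negative linear combination be MML with a genuine phase-type representation. The laws that can be reached are then exactly those whose projections are scale mixtures of the positive $\alpha$-stable law. Thus the only obstruction to approximation by the wide-sense class is one-dimensional. If such a law has positive components and tails of order $x^{-\alpha}$, the relative error of the tail probabilities can be made small for all portfolios and all thresholds at once (Theorem \ref{th:tail}).

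For $\alpha=1$ and $n\ge3$, \citet{Per} showed that the class defined by projections is strictly larger than MPH$^*$, although the two have the same closure. For $\alpha<1$ and $n\ge2$ we shall see that even the closures of the GMML class, of MPH$^*_\alpha$ and of the wide-sense class are all different.

Several of our tools are classical. Approximation by signed combinations of exponentials goes back at least to \citet{BH}, see also \citet{Duf}. The kernel in Lemma \ref{lem:kappa} is a deconvolution kernel in the spirit of \citet{SC}, and phase-type representations are supplied by the theorem of \citet{OC}. The main difficulty is to keep the joint density and the mixing densities of a continuum of projections positive at the same time.

Section \ref{sec:back} collects the background, and Section \ref{sec:crit} proves the criterion for the GMML class. Section \ref{sec:main} treats fixed indices. In Section \ref{sec:ex} we prescribe Mittag--Leffler marginals exactly and separate the three closures. Section \ref{sec:concl} contains final remarks.

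\section{Phase-type and matrix Mittag--Leffler distributions}\label{sec:back}

\subsection{Notation}
Vectors and matrices are bold, $\be$ is the vector of ones, and $\vect\Delta(\bx)$ is the diagonal matrix with diagonal $\bx$. Powers of vectors and the product $\bullet$ are taken entrywise, and $|\bx|=\sum_i|x_i|$. A \emph{projection} of $\bX$ is a variable $\ip{\bw}{\bX}$ with $\bw\in\R^n_+\setminus\{\vect0\}$. We put $\OO=(0,\infty)^n$ and $\omega(\bt)=e^{-|\bt|}$. The spaces $C_c(\OO)$ and $C_0(\OO)$ consist of the continuous functions with compact support in $\OO$ and of their uniform limits, respectively. Densities are identified with measures, and $\|\cdot\|$ is the total variation norm. Constants $C,c>0$ may change from line to line and never depend on the direction $\bw$.

We say that a class \emph{approximates} a law $\mu$ if it contains a sequence which converges to $\mu$ weakly, and in total variation when $\mu$ is absolutely continuous. Translations and dilations act continuously on $L^1$. Hence this mode of convergence holds if we add to a random vector an independent term tending to $\vect0$, or multiply it by an independent positive factor tending to $\be$. Both perturbations preserve absolute continuity, so it always suffices to approximate the perturbed laws.

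\subsection{The classes}
A vector $\vect W$ is MPH$^*$ if its Laplace transform is
\[
\vect\pi\big(\vect\Delta(\vect R\bu)-\vect T\big)^{-1}(-\vect T\be),
\]
where $\vect\pi$ is a probability vector, $\vect T$ an invertible sub-intensity matrix and $\vect R\ge\vect0$. For $n=1$ these are the phase-type laws, possibly with an atom at zero. We use two known results.

\begin{itemize}
\item[(A)] A law with a continuous, strictly positive density on $(0,\infty)$ is phase-type if its Laplace transform is rational and has a unique pole of maximal real part \citep{OC}. The last condition is automatic if all poles are real.
\item[(B)] Finite mixtures of products of Erlang densities are dense in $L^1$ among the probability densities on $\R^n_+$ \citep[Thm.~3.5]{Ngu}.
\end{itemize}
The mixtures in (B) are MPH$^*$, with unit vectors as the rows of $\vect R$.

Let $S_\alpha$ have Laplace transform $e^{-u^\alpha}$, $0<\alpha\le1$, and let $\vect S_{\ba}$ have independent components $S_{\alpha_i}$. Stable variables are always taken independent of everything else. By \citet[Thm.~6]{ABB}, the GMML vectors with index $\ba$ are those of the form
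\begin{equation}\label{eq:gmml}
\bX\stackrel d=\vect W^{1/\ba}\bullet\vect S_{\ba},\qquad \vect W\in\mbox{MPH}^*,
\end{equation}
and their power transforms are the vectors $\bX^{1/\bn}$. The case $n=1$ of \eqref{eq:gmml} defines the class MML$(\alpha)$. An exponential $W$ with rate $j$ gives the Mittag--Leffler density
\[
f_{\alpha,j}(x)=jx^{\alpha-1}E_{\alpha,\alpha}(-jx^\alpha),\qquad
E_{\alpha,\alpha}(z)=\sum_{k\ge0}\frac{z^k}{\Gamma(\alpha k+\alpha)} .
\]
A univariate GMML law with exponents $\ba$ has transform $\E\exp(-\sum_iu^{\alpha_i}W_i)$, where $W_i$ is the time that a terminating finite Markov jump process spends in the $i$th block of a partition of its states. A vector belongs to the \emph{wide-sense class} with exponents $\ba$ if all its projections have such laws. For a common index $\alpha$ this means that all projections are MML$(\alpha)$. Finally, MPH$^*_\alpha$ consists of the laws with transform $\E\exp(-\sum_j(\vect R\bu)_j^\alpha W_j)$, where $W_j$ is the time spent in state $j$ \citep[Thm.~3.7]{ABBb}.

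\subsection{Stable mixtures}
In this subsection all indices lie in $(0,1)$. The density $s_\alpha$ of $S_\alpha$ is bounded, continuous and positive on $(0,\infty)$, and
\begin{equation}\label{eq:stable}
s_\alpha(x)\sim\frac{\alpha x^{-1-\alpha}}{\Gamma(1-\alpha)}\quad(x\to\infty),\qquad
\E S_\alpha^{\alpha z}=\frac{\Gamma(1-z)}{\Gamma(1-\alpha z)}\quad(\operatorname{Re}z<1),
\end{equation}
see \citet{Zol}.

\begin{definition}
A variable $X$ is an \emph{$\alpha$-stable mixture} if $X\stackrel d=W^{1/\alpha}S_\alpha$ for some $W\ge0$, that is, if $\E e^{-uX}=\E e^{-u^\alpha W}$ for $u\geq 0$. We call $W$ the mixing variable.
\end{definition}

The law of $W$ is unique. By the continuity theorem for Laplace transforms, a weak limit of $\alpha$-stable mixtures is an $\alpha$-stable mixture, and the mixing variables converge in law. Also,
\begin{equation}\label{eq:tailmix}
x^\alpha\Prob(X>x)=\E\big[W\Psi(x^\alpha/W)\big],\qquad \Psi(z)=z\,\Prob(S_\alpha^\alpha>z),
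\end{equation}
where $\Psi$ is bounded and $\Psi(\infty)=1/\Gamma(1-\alpha)$.

For $\rho\in L^1(\OO)$, not necessarily positive, define
\[
\cS\rho(\bx)=\int_\OO\prod_{i=1}^ng_{\alpha_i}(x_i,t_i)\,\rho(\bt)\dd\bt,\qquad
g_\alpha(x,t)=t^{-1/\alpha}s_\alpha(xt^{-1/\alpha}).
\]
Then $\cS$ is a positive contraction of $L^1$, and the Laplace transform of $\cS\rho$ at $\bu$ equals that of $\rho$ at $\bu^{\ba}$.

\begin{lemma}\label{lem:dom}
Let $Q=(0,1/2)^n$. There is a constant $C$ such that, for all $\rho$ and pointwise on $\OO$,
\[
\cS|\rho|\le C\,\cS1_Q\int_\OO|\rho(\bt)|\prod_{i=1}^n(t_i+t_i^{-1})\dd\bt .
\]
The same holds with $\cS\omega$ in place of $\cS1_Q$.
\end{lemma}
\begin{proof}
Put $m(x)=\min(x^{\alpha-1},x^{-1-\alpha})$. From $s_\alpha\le Cm$ we get $g_\alpha(x,t)\le C(t+t^{-1})m(x)$. On the other hand, $\int_0^{1/2}g_\alpha(x,t)\dd t\ge c\,m(x)$. To see this, integrate over $[x^\alpha/4,x^\alpha/2]$ if $x\le1$ and over $[1/4,1/2]$ if $x\ge1$. Now take products over the coordinates, and note that $1_Q\le e^{n/2}\omega$.
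\end{proof}

\section{Denseness of the GMML class}\label{sec:crit}

For a non-empty set $\Theta\subset(0,1]^n\times\OO$, let $\mathcal G(\Theta)$ be the class of laws of $\bX^{1/\bn}$, where $(\ba,\bn)\in\Theta$ and $\bX$ is GMML with index $\ba$.

\begin{theorem}\label{th:crit}
The following are equivalent.
\begin{itemize}
\item[(i)] $\displaystyle\inf_{(\ba,\bn)\in\Theta}\ \max_i\frac{1-\alpha_i}{\alpha_i\nu_i}=0$.
\item[(ii)] $\mathcal G(\Theta)$ approximates every law on $\R^n_+$.
\item[(iii)] The point mass at $\be$ lies in the weak closure of $\mathcal G(\Theta)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $d_i=(1-\alpha_i)/(\alpha_i\nu_i)$. For $\alpha<1$, \citet{Kan} showed that
\[
S_\alpha\stackrel d=\Big(\frac{A_\alpha(U)}{\xi}\Big)^{\frac{1-\alpha}\alpha},\qquad
A_\alpha(s)=\Big(\frac{\sin\alpha s}{\sin s}\Big)^{\frac\alpha{1-\alpha}}\frac{\sin((1-\alpha)s)}{\sin s},
\]
with $U$ uniform on $(0,\pi)$ and $\xi$ an independent standard exponential variable. Concavity gives $\sin\beta s\ge\beta\sin s$ for $\beta\in(0,1)$. We also have $\sin\alpha s\le\sin s+(1-\alpha)s$ and $\alpha^{\alpha/(1-\alpha)}\ge e^{-1}$. Therefore
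\begin{equation}\label{eq:kanter}
e^{-1}\le\frac{A_\alpha(s)}{1-\alpha}\le\frac s{\sin s}\,e^{s/\sin s},\qquad 0<\alpha<1,\quad 0<s<\pi .
\end{equation}

Assume (i). Put $c_i=(1-\alpha_i)^{-d_i}$, with $c_i=1$ if $\alpha_i=1$, and $\vect V=\vect c\bullet\vect S_{\ba}^{1/\bn}$. Since the bounds in \eqref{eq:kanter} are free of $\alpha$, we have $\vect V\to\be$ in probability as $\max_id_i\to0$. For an absolutely continuous $\vect Y$ it therefore suffices to approximate
\[
\vect Y\bullet\vect V=(\vect W^{1/\ba}\bullet\vect S_{\ba})^{1/\bn},\qquad
\vect W=(\vect c\bullet\vect Y)^{\ba\bullet\bn},
\]
with $(\ba,\bn)$ fixed. This is achieved by applying (B) to $\vect W$. Absolutely continuous laws are weakly dense, so (ii) follows.

Clearly (ii) implies (iii). Finally, let $\vect Y$ have a law in $\mathcal G(\Theta)$ with $d_i>0$. On $\{Y_i>0\}$, the variable $\log Y_i$ has the independent summand $-d_i\log\xi$, whose density is at most $1/d_i$. Hence $\Prob(|\log Y_i|\le\varepsilon)\le2\varepsilon/d_i$ for every $\varepsilon>0$. Convergence to $\be$ thus forces $d_i\to0$ for each $i$.
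\end{proof}

\begin{remark}
The three cases of \citet[Thm.~7]{ABB} all satisfy (i). Denseness fails, for instance, if the tail indices $\alpha_i\nu_i$ are fixed and one $\alpha_i$ is bounded away from one. It also fails for every single pair $(\ba,\bn)$ with $\ba\ne\be$, however many phases are used.
\end{remark}

\section{Approximation with fixed indices}\label{sec:main}

From now on $\ba\in(0,1)^n$ is fixed.

\begin{definition}
The class $\cE_{\ba}$ consists of the probability densities which are finite sums
\begin{equation}\label{eq:class}
f(\bx)=\sum_{\vect j\in\{1,2,\dots\}^n}c_{\vect j}\prod_{i=1}^nf_{\alpha_i,j_i}(x_i),\qquad c_{\vect j}\in\R .
\end{equation}
\end{definition}

With $\vect\pi=(c_{\vect j})_{\vect j}$ and $\vect D_i=-\vect C_i=\vect\Delta((j_i)_{\vect j})$, formula \eqref{eq:class} becomes
\[
f(\bx)=\vect\pi\Big(\prod_{i=1}^nx_i^{\alpha_i-1}E_{\alpha_i,\alpha_i}(\vect C_ix_i^{\alpha_i})\vect D_i\Big)\be .
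\]
This is the feed-forward density of \citet[Thm.~8]{ABB}. The only change is that the entries of $\vect\pi$, which still sum to one, may be negative. Equivalently, $f=\cS\rho$ for an \emph{exponential polynomial} $\rho$, by which we mean a function $\omega(\bt)P(e^{-t_1},\dots,e^{-t_n})$ with $P$ a real polynomial.

\subsection{Deconvolution and projections}

\begin{lemma}\label{lem:W}
For $h\in C_c(\OO)$ and $\varepsilon>0$ there is an exponential polynomial $\rho$ with $h+\varepsilon\omega\le\rho\le h+2\varepsilon\omega$.
\end{lemma}
\begin{proof}
As a function of $(e^{-t_1},\dots,e^{-t_n})$, the expression $h/\omega+3\varepsilon/2$ extends continuously to $[0,1]^n$. By Weierstrass' theorem it lies within $\varepsilon/2$ of a polynomial.
\end{proof}

The next lemma writes a lognormal law as a signed stable mixture. Below, $N,N_0,\dots,N_n$ are independent standard normal variables.

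\begin{lemma}\label{lem:kappa}
For $\alpha\in(0,1)$ and $\sigma>0$ there is a smooth real function $\kappa=\kappa_{\alpha,\sigma}$ such that $|\kappa(y)|+|\kappa'(y)|=O(e^{-\beta|y|})$ for every $\beta\in(0,1/\alpha)$, and
\begin{gather}
\int_\R\exp(-u^\alpha e^y)\kappa(y)\dd y=\E\exp(-ue^{\sigma N/\alpha}),\qquad u\ge0,\label{eq:k1}\\
\int_\R e^y\kappa(y)\dd y=0,\qquad\int_\R ye^y\kappa(y)\dd y=-e^{\sigma^2/2}\,\Gamma(1-\alpha).\label{eq:k2}
\end{gather}
\end{lemma}
\begin{proof}
The function $F(z)=e^{\sigma^2z^2/2}\Gamma(1-\alpha z)/\Gamma(1-z)$ is analytic for $\operatorname{Re}z<1/\alpha$. By Stirling's formula it has Gaussian decay in every closed vertical strip of that half-plane. Hence
\[
\kappa(y)=\frac1{2\pi\mathrm i}\int_{a-\mathrm i\infty}^{a+\mathrm i\infty}F(z)e^{-zy}\dd z
\]
is real and does not depend on $a<1/\alpha$. The choices $a=\pm\beta$ give the bounds, and Fourier inversion gives $\int e^{zy}\kappa(y)\dd y=F(z)$. The integrals in \eqref{eq:k2} are $F(1)$ and $F'(1)$. By \eqref{eq:stable}, the convolution of $\kappa$ with the law of $\alpha\log S_\alpha$ is the law of $\sigma N$. Integrating $y\mapsto\exp(-ue^{y/\alpha})$ against both measures gives \eqref{eq:k1}.
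\end{proof}

Fix $\lambda$ with $1<\lambda<1/\max_i\alpha_i$, and put
\[
b(y)=e^{-\lambda|y|},\qquad B(\bt)=\prod_{i=1}^n\frac{b(\log t_i)}{t_i}.
\]
Each factor of $B$ is bounded, and is integrable against $t_i+t_i^{-1}$. Lemma \ref{lem:dom} gives
\begin{equation}\label{eq:SB}
\cS B\le C\,\cS\omega .
\end{equation}

Call $\bw\in\R^n_+$ \emph{admissible} if $|\bw|=1$ and all $\alpha_i$ with $w_i>0$ have the same value $\alpha=\alpha(\bw)$. Unit vectors are always admissible. For a common index, every direction is. For admissible $\bw$ write $\bv=\bw^{\alpha}$ and $\ell_{\bw}(\bx)=\alpha\log\ip\bw\bx$.

Let $\rho$ be continuous on $\OO$, zero elsewhere, and dominated in absolute value by a product of bounded integrable functions of the coordinates. Choose $i$ with $v_i$ maximal, so that $1/n\le v_i\le1$. The image of $\rho$ under $\bt\mapsto\log\ip\bv\bt$ has the density
\begin{equation}\label{eq:G}
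G_{\bw}\rho(y)=\frac{e^y}{v_i}\int\rho(\bt)\Big|_{t_i=(e^y-\sum_{j\ne i}v_jt_j)/v_i}\ \prod_{j\ne i}\mathrm dt_j ,
\end{equation}
which is continuous by dominated convergence. We have
\begin{equation}\label{eq:Gbounds}
G_{\bw}B(y)\le Ce^y,\qquad G_{\bw}\omega(y)\ge e^{y-ne^y}\big(1-e^{-e^y/n}\big)^{n-1},
\end{equation}
where the second bound comes from restricting the integral to $t_j<e^y/n$. Moreover,
\begin{equation}\label{eq:GL}
\int e^{-u\ip\bw\bx}\,\cS\rho(\bx)\dd\bx=\int\exp(-u^\alpha e^y)\,G_{\bw}\rho(y)\dd y .
\end{equation}
Thus $G_{\bw}\rho$ is the possibly signed mixing density of the projection, on the logarithmic scale.

For a finite measure $\mu$ on $\OO$ and $\sigma,\tau\ge0$, let $\mu^{\sigma,\tau}$ arise from $\mu$ by multiplying the $i$th coordinate by $\exp((\sigma N_0+\tau N_i)/\alpha_i)$, for each $i$. For a given $\sigma>0$ define the continuous functions
\[
K_{\bw}\mu(y)=\int\kappa_{\alpha,\sigma}(y-\ell_{\bw}(\bx))\,\mu(\mathrm d\bx),\qquad
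H_{\bw}\mu(y)=\int b(y-\ell_{\bw}(\bx))\,\mu(\mathrm d\bx).
\]
Lemma \ref{lem:kappa} yields $|K_{\bw}\mu|\le C_\sigma H_{\bw}\mu$ and
\begin{equation}\label{eq:KL}
\int e^{-u\ip\bw\bx}\,\mu^{\sigma,0}(\mathrm d\bx)=\int\exp(-u^\alpha e^y)\,K_{\bw}\mu(y)\dd y .
\end{equation}
Suppose that $\bX\sim\mu$ and that $\ip\bw\bX$ is an $\alpha$-stable mixture with mixing variable $W$. Then the left side of \eqref{eq:KL} equals $\E\exp(-u^\alpha We^{\sigma N_0})$. By uniqueness of Laplace transforms, $K_{\bw}\mu$ is the density of $\log W+\sigma N_0$, so in this case
\begin{equation}\label{eq:Kpos}
K_{\bw}\mu\ge0 .
\end{equation}

\subsection{The closure theorem}
The following lemma contains the construction. The measure $\eta$ serves to compensate negative values of the mixing densities, at a cost proportional to its mass.

\begin{lemma}\label{lem:core}
There is a constant $C_0$, depending only on $n$ and $\lambda$, with the following property. Let $\sigma,\varepsilon>0$, and let $\mu,\eta$ be finite positive measures on $\OO$, with $\mu$ compactly supported in $\OO$. Then there are $\tau\in(0,\varepsilon)$ and an exponential polynomial $\rho$ such that
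\begin{itemize}
\item[(a)] $\cS\rho\ge c\,\cS\omega$ for some $c>0$;
\item[(b)] $G_{\bw}\rho>\min(0,K_{\bw}\mu+H_{\bw}\eta)$ on $\R$, for all admissible $\bw$;
\item[(c)] $\|\cS\rho-\mu^{\sigma,\tau}\|\le C_0\|\eta\|+\varepsilon$;
\item[(d)] $\int t_i\rho(\bt)\dd\bt\le C_0\int x_i^{\alpha_i}\eta(\mathrm d\bx)+\varepsilon$ for $i=1,\dots,n$.
\end{itemize}
\end{lemma}
\begin{proof}
It is enough to obtain (c) and (d) with a fixed multiple of $\varepsilon$.

\emph{Step 1: a signed mixing density.} For $\tau\in(0,1)$ let
\begin{equation}\label{eq:rho0}
\rho_0(\bt)=\int\E\prod_{i=1}^n\frac{\kappa_{\alpha_i,\tau}(\log t_i-\alpha_i\log x_i-\sigma N_0)}{t_i}\ \mu(\mathrm d\bx).
\end{equation}
Apply the bound of Lemma \ref{lem:kappa} with $\lambda<\beta<1/\max_i\alpha_i$. Since $\mu$ has compact support and $N_0$ has all exponential moments, we find that $\rho_0/B\in C_0(\OO)$. By \eqref{eq:k1} and \eqref{eq:k2},
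\[
\cS\rho_0=\mu^{\sigma,\tau}\ge0,\qquad\int t_i\rho_0(\bt)\dd\bt=0 .
\]
Comparing \eqref{eq:GL} with \eqref{eq:KL} shows that $G_{\bw}\rho_0=K_{\bw}(\mu^{0,\tau})$. The factors $e^{\tau N_i/\alpha_i}$ change $\ell_{\bw}(\bx)$ by at most $\tau\max_i|N_i|$, and
\[
|\kappa_{\alpha,\sigma}(y-z)-\kappa_{\alpha,\sigma}(y)|\le C_\sigma|z|e^{\lambda|z|}b(y).
\]
Hence $|G_{\bw}\rho_0-K_{\bw}\mu|\le C'_\sigma\tau H_{\bw}\mu$. Fix $\tau<\varepsilon$ so small that $1$ and all $x_i^{\alpha_i}$ have integrals below $\varepsilon$ with respect to $C'_\sigma\tau\mu$. With $\eta_1=\eta+C'_\sigma\tau\mu$ we then have
\begin{equation}\label{eq:step1}
G_{\bw}\rho_0+H_{\bw}\eta_1\ge K_{\bw}\mu+H_{\bw}\eta .
\end{equation}

\emph{Step 2: confining the negative part.} Write $\rho_0=\rho_0^+-\rho_0^-$. Choose $\varphi\in C_c(\OO)$ with $0\le\varphi\le1$ and $\int(1+|\bt|)(1-\varphi)\rho_0^-\dd\bt<\varepsilon$. Since $1\le|\bv|\le n$, one compact interval $I$ contains $\log\ip\bv\bt$ for all $\bt$ in the support of $\varphi$ and all admissible $\bw$.

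\emph{Step 3: one compensator for all directions.} Let $Y$ have density $\lambda b/2$. Let $\vect U$ be independent of $Y$, with a continuous density supported in $[1,2]^n$. Put $C_1=2(2n)^\lambda/\lambda$, and for $m>1$ let $h_m$ be the density of the measure
\[
A\mapsto C_1\int_{[1/m,m]^n}\Prob\big(e^Y\bx^{\ba}\bullet\vect U\in A,\ |Y|\le m\big)\,\eta_1(\mathrm d\bx).
\]
Then $0\le h_m\in C_c(\OO)$. With $C_0=2C_1\E e^Y<\infty$,
\begin{equation}\label{eq:hm}
\|h_m\|\le C_0\|\eta_1\|,\qquad\int t_ih_m(\bt)\dd\bt\le C_0\int x_i^{\alpha_i}\eta_1(\mathrm d\bx).
\end{equation}
Because $\ip\bw\bx^\alpha\le\ip\bv{\bx^{\ba}}\le n\ip\bw\bx^\alpha$, we have
\[
0\le\log\ip\bv{\bx^{\ba}\bullet\vect U}-\ell_{\bw}(\bx)\le\log 2n .
\]
A shift of this size reduces $b$ by at most the factor $(2n)^\lambda$, and $b\,1_{[-m,m]}\ge b-e^{-\lambda m}$. Conditioning on $\vect U$ therefore gives
\begin{equation}\label{eq:step3}
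G_{\bw}h_m\ge H_{\bw}\eta_1-r_m,\qquad
r_m=\eta_1(\OO\setminus[1/m,m]^n)+(2n)^\lambda e^{-\lambda m}\|\eta_1\|,
\end{equation}
first almost everywhere and then everywhere by continuity. Note that $r_m\to0$.

\emph{Step 4: passing to an exponential polynomial.} For $\delta\in(0,\varepsilon)$ choose $\tilde\varphi\in C_c(\OO)$ with $0\le\tilde\varphi\le1$ and $(1-\tilde\varphi)\rho_0^+\le\delta B$. Apply Lemma \ref{lem:W} to
\[
h=\tilde\varphi\rho_0^+-\varphi\rho_0^-+h_m .
\]
The resulting $\rho$ satisfies
\begin{equation}\label{eq:sandwich}
-\delta B+h_m+\varepsilon\omega\le\rho-\rho_0\le(1-\varphi)\rho_0^-+h_m+2\varepsilon\omega .
\end{equation}
Together with \eqref{eq:hm}, this gives (c) and (d) for all $m$ and $\delta$. By \eqref{eq:SB}, $\cS\rho\ge(\varepsilon-C\delta)\cS\omega$, which gives (a) for small $\delta$.

It remains to prove (b). If $y\notin I$, the hyperplane $\ip\bv\bt=e^y$ misses the support of $\varphi$. On it $\rho\ge\varepsilon\omega$, so $G_{\bw}\rho(y)>0$. On $I$ we combine \eqref{eq:step1}, \eqref{eq:step3} and \eqref{eq:sandwich} to get
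\[
G_{\bw}\rho\ge K_{\bw}\mu+H_{\bw}\eta+\big(\varepsilon G_{\bw}\omega-r_m-\delta G_{\bw}B\big).
\]
The interval $I$ was chosen before $m$ and $\delta$. By \eqref{eq:Gbounds}, the bracket is positive on $I$ for all admissible $\bw$ once $m$ is large and $\delta$ is small.
\end{proof}

For any set $\cW$ of admissible directions, let $\cE_{\ba}(\cW)$ consist of those laws in $\cE_{\ba}$ under which $\ip\bw\bX$ is MML$(\alpha(\bw))$ for every $\bw\in\cW$. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\ba\in(0,1)^n$, let $\cW$ be any set of admissible directions, and let $\bX$ have law $\mu$ on $\R^n_+$. The following are equivalent.
\begin{itemize}
\item[(i)] $\ip\bw\bX$ is an $\alpha(\bw)$-stable mixture for every $\bw\in\cW$.
\item[(ii)] $\cE_{\ba}(\cW)$ approximates $\mu$.
\item[(iii)] $\mu$ lies in the weak closure of $\cE_{\ba}(\cW)$.
\end{itemize}
\end{theorem}
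\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) because stable mixtures form a closed class.

Assume (i). Replacing $\bX$ by $\bX+\delta\vect S_{\ba}$ adds the constant $\delta^\alpha|\bv|$ to the mixing variable in direction $\bw$, and so preserves (i). We may therefore assume that $\mu(\OO)=1$.

Fix $\sigma>0$. Let $\mu_0$ be the restriction of $\mu$ to a compact subset of $\OO$, and put $\eta=C_\sigma(\mu-\mu_0)$. By \eqref{eq:Kpos},
\[
K_{\bw}\mu_0+H_{\bw}\eta\ge K_{\bw}\mu\ge0,\qquad\bw\in\cW .
\]
Lemma \ref{lem:core}, applied to $\mu_0$ and $\eta$, gives $\tau<\varepsilon$ and an exponential polynomial $\rho$ such that $\cS\rho>0$, $G_{\bw}\rho>0$ for all $\bw\in\cW$, and
\[
\|\cS\rho-\mu^{\sigma,\tau}\|\le(1+C_0C_\sigma)\|\mu-\mu_0\|+\varepsilon .
\]
After normalisation, $\cS\rho$ is a density of the form \eqref{eq:class}. By \eqref{eq:GL}, its projection on $\bw\in\cW$ is a stable mixture whose mixing variable has a continuous positive density on $(0,\infty)$. The Laplace transform of that variable is
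\[
z\mapsto\sum_{\vect j}c_{\vect j}\prod_{i=1}^n\frac{j_i}{j_i+v_iz},
\]
which has only real poles. By (A) the mixing variable is phase-type, so the normalised density lies in $\cE_{\ba}(\cW)$. To obtain (ii), take first $\sigma$ small, then the compact set large and $\varepsilon$ small.
\end{proof}

\begin{corollary}\label{cor}
Fix $\ba\in(0,1)^n$.
\begin{itemize}
\item[(i)] For every fixed $\bn\in\OO$, including $\bn=\be$, the laws of $\bX^{1/\bn}$ with $\bX$ from $\cE_{\ba}$ approximate every law on $\R^n_+$.
\item[(ii)] Let $\alpha=\max_i\alpha_i$. The weak closure of the wide-sense class with exponents $\ba$ consists exactly of the laws all of whose projections are $\alpha$-stable mixtures. The absolutely continuous ones among these laws are limits in total variation.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), apply Theorem \ref{th:main} with $\cW=\emptyset$ to the $\bn$th power of the target. For (ii), note that
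\[
\E\exp\Big(-\sum_iu^{\alpha_i}W_i\Big)=\E\exp\Big(-u^\alpha\sum_iW_i^{\alpha/\alpha_i}S_{\alpha_i/\alpha}\Big).
\]
So every univariate GMML law with exponents $\ba$ is an $\alpha$-stable mixture, and the condition is necessary. Conversely, an MML$(\alpha)$ law is such a GMML law in which only one block is visited. Now apply Theorem \ref{th:main} with the index vector $\alpha\be$ and all directions.
\end{proof}

\begin{remark}
By Lemma \ref{lem:core}(a) and \eqref{eq:tailmix}, the $i$th marginal tail of each approximating law constructed for Corollary \ref{cor}(i) is asymptotic to a positive multiple of $x^{-\alpha_i\nu_i}$. The tail indices can thus be prescribed, with $\ba$ and $\bn$ both held fixed.
\end{remark}

\subsection{Approximation of the tails}
Convergence in total variation does not control small tail probabilities. For a common index we can also determine the limits of the wide-sense class in a sense that does.

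\begin{theorem}\label{th:tail}
Let $\alpha\in(0,1)$ and let $\bX$ take values in $\OO$. The following are equivalent.
\begin{itemize}
\item[(i)] All projections of $\bX$ are $\alpha$-stable mixtures, and $\Prob(|\bX|>x)=O(x^{-\alpha})$.
\item[(ii)] There are vectors $\bX_k$ in $\R_+^n$, all of whose projections are MML$(\alpha)$, such that
\[
\sup_{\bw\ge\vect0,\,|\bw|=1}\ \sup_{x>0}\ \left|\frac{\Prob(\ip\bw{\bX_k}>x)}{\Prob(\ip\bw\bX>x)}-1\right|\longrightarrow0 .
\]
\end{itemize}
If these conditions hold and $\bX$ is absolutely continuous, the $\bX_k$ can be chosen to converge in total variation as well.
\end{theorem}
\begin{proof}
That (ii) implies (i) follows from the closedness of stable mixtures and from \eqref{eq:tailmix}, since phase-type laws have finite means.

Assume (i). Let $\mu$ be the law of $\bX$, $L$ its Laplace transform, and $W_{\bu}$ the mixing variable of $\ip\bu\bX$. By \eqref{eq:tailmix} and Fatou's lemma,
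\[
\psi(\bu):=\E W_{\bu}=\lim_{m\to\infty}m\big(1-L(m^{-1/\alpha}\bu)\big)\le C|\bu|^\alpha .
\]
Thus $L(m^{-1/\alpha}\bu)^m\to e^{-\psi(\bu)}$, and the limit is the Laplace transform of a strictly $\alpha$-stable vector $\vect Z$ in $\R^n_+$. By the classical convergence criterion for sums \citep[Ch.~15]{Kal}, the measures $m\Prob(m^{-1/\alpha}\bX\in\cdot)$ converge vaguely on $\R^n_+\setminus\{\vect0\}$ to the L\'evy measure of $\vect Z$. This L\'evy measure is the image of $e^{-r}\mathrm dr\,\zeta(\mathrm d\bs)$ under $(r,\bs)\mapsto e^{r/\alpha}\bs$, for a finite measure $\zeta$ on the unit simplex, and
\begin{equation}\label{eq:psi}
\psi(\bu)=\Gamma(1-\alpha)\int\ip\bu\bs^\alpha\zeta(\mathrm d\bs).
\end{equation}
In particular $\psi$ is continuous. It is positive on the simplex because $\bX\in\OO$.

\emph{Step 1: reduction to the means.} It suffices to find vectors $\bX_k$ with MML$(\alpha)$ projections which converge to $\bX$ weakly (and in total variation in the absolutely continuous case), and whose mixing variables satisfy
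\begin{equation}\label{eq:means}
\E W_{k,\bw}\le\psi(\bw)+o(1)\quad\text{uniformly in }|\bw|=1 .
\end{equation}
Indeed, suppose that $\bw_k\to\bw$ and $x_k\to x\in[0,\infty]$ along a subsequence. The law of $\ip\bw\bX$ is continuous and has unbounded support. So if $x<\infty$, both probabilities in (ii), taken at $(\bw_k,x_k)$, tend to $\Prob(\ip\bw\bX>x)>0$. Now let $x=\infty$. Both $W_{k,\bw_k}$ and $W_{\bw_k}$ converge in law to $W_{\bw}$, and the upper limits of their means are at most $\E W_{\bw}$. Both sequences are therefore uniformly integrable. By \eqref{eq:tailmix}, both probabilities are asymptotic to $x_k^{-\alpha}\psi(\bw)/\Gamma(1-\alpha)$. Compactness gives (ii).

Adding $\delta\vect S_{\alpha\be}$ to $\bX$ preserves (i) and increases $\psi$ on the simplex by at most $n\delta^\alpha$. In constructing the $\bX_k$ we may therefore assume, by \eqref{eq:stable}, that
\begin{equation}\label{eq:neg}
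\E(\min_iX_i)^{-\alpha\lambda}<\infty .
\end{equation}
The tail bound in (i) gives
\begin{equation}\label{eq:trunc}
\E\big[|\bX|^{\alpha\lambda};\,|\bX|^\alpha\le z\big]\le Cz^{\lambda-1},\qquad z>0 .
\end{equation}

\emph{Step 2: removing the tail gradually.} Fix $\sigma>0$ and write $\kappa=\kappa_{\alpha,\sigma}$. Fix a smooth non-increasing function $\theta$ with $\theta=1$ on $(-\infty,0]$ and $\theta=0$ on $[1,\infty)$. For $J\ge1$ and $M=\log m$, $m\in\mathbb N$, put
\[
\chi(\bx)=\theta\Big(\frac{\alpha\log|\bx|-M}J\Big),\qquad
q(y)=-\frac1J\,\theta'\Big(\frac{y-M}J\Big).
\]
Then $q$ is a probability density on $[M,M+J]$, and $|q'|\le CJ^{-2}$. In the rest of the proof, constants may depend on $\mu$ and $\sigma$, but not on $J$ or $M$.

The quantity $e^MK_{\bw}(\chi\mu)(M+y)$ is the integral of
\[
\bx\mapsto\theta(J^{-1}\alpha\log|\bx|)\,\kappa(y-\ell_{\bw}(\bx))
\]
against $m\Prob(m^{-1/\alpha}\bX\in\cdot)$, where we set $\kappa(\infty)=0$. Fix $J$, and let $|\bw|=1$ and $y\in[-J,2J]$. These functions vanish for $|\bx|^\alpha\ge e^J$ and are equicontinuous on compact sets away from the origin. They are also uniformly $O(|\bx|^{\alpha\lambda})$, so by \eqref{eq:trunc} a small neighbourhood of the origin contributes little, uniformly in $m$. Hence the integrals converge as $M\to\infty$, uniformly in $\bw$ and $y$. With $a=\ell_{\bw}(\bs)\le0$ and the substitution $z=y-r-a$, the limit is
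\[
e^{-y}\int_{\ip\bw\bs>0}e^a\int_\R\theta\Big(\frac{y-a-z}J\Big)e^z\kappa(z)\dd z\ \zeta(\mathrm d\bs).
\]
By Taylor's formula at $y/J$ and \eqref{eq:k2}, the inner integral equals
\[
e^{\sigma^2/2}\,\Gamma(1-\alpha)J^{-1}\theta'(y/J)+O\big((1+a^2)J^{-2}\big).
\]
Since $e^a(1+a^2)$ is bounded for $a\le0$, formula \eqref{eq:psi} shows that, for $M\ge M_0(J)$,
\begin{equation}\label{eq:mid}
K_{\bw}(\chi\mu)(y)\ge-e^{-y}\big(e^{\sigma^2/2}\psi(\bw)q(y)+CJ^{-2}\big),\qquad M-J\le y\le M+2J .
\end{equation}

\emph{Step 3: restoring the tail.} Let $\gamma(t)=e^{\sigma^2/2}t^{-2}q(\log t)$, so that
\[
\int_0^\infty\gamma(t)\dd t\le e^{\sigma^2/2-M},\qquad\int_0^\infty t\gamma(t)\dd t=e^{\sigma^2/2}.
\]
In direction $\bw$, the measure $\int\Prob(t^{1/\alpha}\vect Z\in\cdot)\gamma(t)\dd t$ has the logarithmic mixing density
\[
Q_{\bw}(y)=e^{\sigma^2/2}\psi(\bw)e^{-y}q(y-\log\psi(\bw))\ge0 .
\]
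We claim that $K_{\bw}(\chi\mu)+Q_{\bw}\ge-C_2\Phi$ on $\R$ for a constant $C_2$, where
\[
\Phi(y)=\min\big\{e^{\lambda y},\ J^{-2}e^{J-M},\ J^{-2}e^{-y},\ J^{-2}e^{-\lambda y+(\lambda-1)(M+2J)}\big\}.
\]
By \eqref{eq:neg}, $|K_{\bw}(\chi\mu)(y)|\le Ce^{\lambda y}$ for all $y$, which accounts for the first entry. The minimum of the other three entries is attained by each of them in turn on the following ranges.
\begin{itemize}
\item For $y\le M-J$, \eqref{eq:Kpos} gives $K_{\bw}(\chi\mu)\ge-K_{\bw}((1-\chi)\mu)\ge-Ce^{-M}$.
\item For $M-J\le y\le M+2J$, use \eqref{eq:mid}, the bound on $q'$ and the boundedness of $\log\psi$ on the simplex.
\item For $y\ge M+2J$, \eqref{eq:trunc} gives $|K_{\bw}(\chi\mu)(y)|\le Ce^{-\lambda y+(\lambda-1)(M+J)}$.
\end{itemize}
Since $J^2e^{-J}$ and $J^2e^{-(\lambda-1)J}$ are bounded, the claim follows. Integrating over the same ranges gives
\[
\int e^y\Phi(y)\dd y\le J^{-2}\big(1+3J+(\lambda-1)^{-1}\big)\le C/J .
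\]
Also, $\int\Phi\to0$ as $M\to\infty$ with $J$ fixed, by dominated convergence.

\emph{Step 4: the approximating law.} Let $\eta_0$ be the image of $\lambda C_2\Phi(z)\dd z$ under $z\mapsto e^{z/\alpha}\be$. As $\log\Phi$ is Lipschitz with constant $\lambda$,
\[
H_{\bw}\eta_0=\lambda C_2\,b*\Phi\ge C_2\Phi,\qquad\int x_i^\alpha\,\eta_0(\mathrm d\bx)\le C/J .
\]
Let $\mu_0$ be the restriction of $\chi\mu$ to a compact subset of $\OO$, so large that $1+|\bx|^\alpha$ has integral below $\varepsilon$ with respect to $\chi\mu-\mu_0$. For $\eta=\eta_0+C_\sigma(\chi\mu-\mu_0)$ we get $K_{\bw}\mu_0+H_{\bw}\eta\ge-Q_{\bw}$. Lemma \ref{lem:core} then provides $\tau<\varepsilon$ and $\rho$ with $\cS\rho>0$ and $G_{\bw}\rho+Q_{\bw}>0$ for all $\bw$. By Lemma \ref{lem:W} there is an exponential polynomial $\tilde\gamma$ in one variable with $\gamma(t)\le\tilde\gamma(t)\le\gamma(t)+2\varepsilon e^{-t}$. Consider the positive measure
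\[
\tilde\mu=\cS\rho+\int_0^\infty\Prob(t^{1/\alpha}\vect Z\in\cdot)\,\tilde\gamma(t)\dd t .
\]
Its Laplace transform is a finite sum of the form
\begin{equation}\label{eq:LTtail}
\sum_{\vect j}c_{\vect j}\prod_{i=1}^n\frac{j_i}{j_i+u_i^\alpha}+\sum_{l\ge1}\frac{c'_l}{l+\psi(\bu)} .
\end{equation}
In each direction its logarithmic mixing density is continuous and at least $G_{\bw}\rho+Q_{\bw}>0$. By \eqref{eq:LTtail}, the mixing measure has a rational transform with real poles. So by (A), all projections of $\tilde\mu/\|\tilde\mu\|$ are MML$(\alpha)$.

By Lemma \ref{lem:core}(d), the mixing measure in direction $\bw$ has first moment
\[
\sum_iw_i^\alpha\int t_i\rho(\bt)\dd\bt+\psi(\bw)\int t\tilde\gamma(t)\dd t
\le e^{\sigma^2/2}\psi(\bw)+C(J^{-1}+\varepsilon).
\]
By Lemma \ref{lem:core}(c), $\|\tilde\mu-\mu^{\sigma,\tau}\|\le C(e^{-M}+\int\Phi+\varepsilon)$. Choose in this order $\sigma$ small, $J$ large, $M$ large and $\varepsilon$ small. The normalised measures then approximate $\mu$ and satisfy \eqref{eq:means}.
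\end{proof}

\begin{remark}
No assumption is made on the spectral measure $\zeta$, so the target may have any form of tail dependence. The second sum in \eqref{eq:LTtail} carries this dependence, while the first sum reproduces the body of the distribution.
\end{remark}

\section{Prescribed marginals and examples}\label{sec:ex}

\citet[Ex.~1]{ABB} construct bivariate GMML laws with Mittag--Leffler marginals. The dependence that such laws can reach is limited. In \eqref{eq:gmml} the $W_i$ must then be exponential, so that $\operatorname{Var}\log W_i=\pi^2/6$, whereas \eqref{eq:stable} gives $\operatorname{Var}(\alpha\log S_\alpha)=(1-\alpha^2)\pi^2/6$. Hence
\[
|\operatorname{Corr}(\log X_1,\log X_2)|\le\big((2-\alpha_1^2)(2-\alpha_2^2)\big)^{-1/2},
\]
which is below $0.64$ for their choice $\ba=(0.6,0.7)$. Within $\cE_{\ba}$, every copula can be approached with the marginals held fixed.

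\begin{theorem}\label{th:marg}
Let $\ba\in(0,1)^n$, and let $\mu$ be any law with the marginal densities $f_i=f_{\alpha_i,1}$. Then the members of $\cE_{\ba}$ with exactly these marginals approximate $\mu$.
\end{theorem}
\begin{proof}
Let $\bX\sim\mu$, and let $p_i$ be the density of $\alpha_i\log X_i$. The function $e^{|y|}p_i(y)$ is positive and continuous, with finite positive limits at $\pm\infty$. So $\log p_i$ is uniformly continuous and $p_i(y+z)\le Ce^{|z|}p_i(y)$. It follows that $\E p_i(y-\tau N)/p_i(y)\to1$ uniformly in $y$ as $\tau\to0$.

Given $\varepsilon>0$, let $\mu_0$ be the restriction of $\mu$ to a compact subset of $\OO$ of mass at least $1-\varepsilon$. For small $\tau\in(0,\varepsilon)$, the marginals of $\mu_0^{0,\tau}$ are at most $(1+\varepsilon)f_i$. Formula \eqref{eq:rho0}, with $\mu_0$ and $\sigma=0$, gives a function $\rho_0$ with $\cS\rho_0=\mu_0^{0,\tau}$ and $\rho_0/B\in C_0(\OO)$. By \eqref{eq:SB} there is $h\in C_c(\OO)$ with $\cS|h-\rho_0|\le\varepsilon\cS\omega$. Lemma \ref{lem:W} then yields an exponential polynomial $\rho$ with
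\[
0\le\cS\rho-\cS\rho_0\le3\varepsilon\,\cS\omega=3\varepsilon\prod_if_i(x_i).
\]
Thus $g=\cS\rho/(1+5\varepsilon)$ is non-negative, has marginals $g_i\le f_i$, and has mass $1-r$ with $0<r\le6\varepsilon$. The density
\[
g(\bx)+r^{1-n}\prod_{i=1}^n\big(f_i(x_i)-g_i(x_i)\big)
\]
belongs to $\cE_{\ba}$ and has the marginals $f_i$. It differs from $\mu^{0,\tau}$ by $O(\varepsilon)$ in total variation.
\end{proof}

The next example shows that neither of the two reward constructions could take the place of the wide-sense class in Corollary \ref{cor}(ii) or in Theorem \ref{th:tail}.

\begin{example}[Three different closures]
For a common index $\alpha\in(0,1)$ and $n\ge2$, the weak closures satisfy
\[
\overline{\mbox{GMML}}\ \subsetneq\ \overline{\mbox{MPH}^*_\alpha}\ \subsetneq\ \overline{\mbox{wide-sense class}} .
\]

By the continuity theorem and (B), the first closure consists of all laws $\vect W^{1/\alpha}\bullet\vect S_{\alpha\be}$ with $\vect W\ge\vect0$. It is contained in the second, because the two constructions agree when the rows of $\vect R$ are unit vectors. If $X$ is Mittag--Leffler, then $X\be$ is MPH$^*_\alpha$. It is not in the first closure, whose members are absolutely continuous on $\OO$.

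The second inclusion holds because projections of MPH$^*_\alpha$ vectors are MML$(\alpha)$ \citep[Thm.~3.8]{ABBb}. For strictness it is enough to take $n=2$, since independent Mittag--Leffler components can be appended. For $0<\varepsilon\le1/64$ let
\[
\rho(\bt)=\frac{(t_1-1)^2+(t_2-1)^2-\varepsilon}{2-\varepsilon}\,e^{-t_1-t_2}.
\]
This function has integral one. It is negative exactly on the open disc of radius $\sqrt\varepsilon$ around $\be$, and $\rho^-\le\varepsilon$. Since $\rho^+\ge c1_Q$ with $c$ free of $\varepsilon$, Lemma \ref{lem:dom} shows that $\cS\rho>0$ for small $\varepsilon$. A line that meets the disc has length at least $1/4$ in the annulus of radii $1/4$ and $1/2$ around $\be$, where $\rho\ge c$. The integral of $\rho^-$ along the line is at most $2\varepsilon^{3/2}$. So $G_{\bw}\rho>0$ for all $\bw$ if $\varepsilon$ is small. The mixing laws have rational transforms with real poles, and by (A) the density $\cS\rho$ belongs to the wide-sense class.

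Every MPH$^*_\alpha$ law has a Laplace transform
\begin{equation}\label{eq:rand}
L(\bu)=\E\exp\Big(-\int\ip\bu\bs^\alpha\,\Xi(\mathrm d\bs)\Big),
\end{equation}
with $\Xi$ a random finite measure on the unit simplex. The total mass of $\Xi$ is the mixing variable of $|\bX|$. Along a weakly convergent sequence of laws, the measures $\Xi$ are therefore tight, and the limit again has the form \eqref{eq:rand}.

Suppose that $\cS\rho$ had this form. Computing $\lim_m m(1-L(m^{-1/\alpha}\bu))$ in two ways gives
\[
\E\int\ip\bu\bs^\alpha\,\Xi(\mathrm d\bs)=(u_1^\alpha+u_2^\alpha)\int t_1\rho(\bt)\dd\bt .
\]
Inserting $\bu=(1,0),(0,1),(1,1)$, we find $\E\int(s_1^\alpha+s_2^\alpha-1)\,\Xi(\mathrm d\bs)=0$. The integrand is positive except at the two unit vectors, so $\Xi$ is concentrated there, with masses $\Xi_1$ and $\Xi_2$. By uniqueness of Laplace transforms, $\rho$ would be the density of $(\Xi_1,\Xi_2)$. This is impossible, as $\rho$ takes negative values.\qed
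\end{example}

\section{Conclusion}\label{sec:concl}

Power-transformed GMML laws are dense exactly when their stable factors are allowed to degenerate. With signed initial vectors the feed-forward formula is dense for all fixed indices in $(0,1)$. Keeping its admissible projections MML imposes no restriction beyond the evident one-dimensional condition. For a common index and targets with positive components, that condition and a tail bound of order $x^{-\alpha}$ also characterise approximation by the wide-sense class with uniformly small relative error in the tails of the projections.

The approximating vectors need not arise from a single Markov reward process, even when each of their projections does. We have also not estimated the number of terms required for a given accuracy, or the size of the coefficients. Both questions matter for statistical fitting and are left open.

\end{document}
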